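# The Exact Range of Exponential Entropic Approximation in Euclidean Gromov–Wasserstein Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karumanchi, Rioux, and Goldfeld showed that entropic regularization perturbs the solutions of a concave quadratic program by an exponentially small amount, and applied this to a class of discrete Gromov–Wasserstein (GW) problems with squared loss. We determine how far this rate extends in Euclidean space. For every dimension $d$, we find all exponents $p,q>0$ for which the entropic $(p,q)$-GW solutions converge exponentially for every pair of finitely supported measures on $\mathbb R^d$. For $d\ge3$, the answer is $p=2$, $q\le2$. The plane admits the additional region $1<p<2$, $q\le1-1/p$. The range on the line is larger still and includes indefinite problems. For all remaining $(p,q,d)$, we construct measures on $\mathbb R^d$ whose approximation error has exact order $\varepsilon\log(1/\varepsilon)$. We also characterize the triples for which the GW objective is concave for all marginals.

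## 1. Introduction

Gromov–Wasserstein (GW) alignment [Mém11] compares two distributions by searching for a coupling that distorts pairwise distances as little as possible. For finitely supported probability measures $\mu_0,\mu_1$ on $\mathbb R^d$ and $p,q>0$, it is the quadratic program (QP) of minimizing

$$Q(\pi)=\iint K(x-x',y-y')\,d\pi(x,y)\,d\pi(x',y'),\qquad K(x,y)=\big||x|^q-|y|^q\big|^p,$$

over the polytope of couplings $\Pi(\mu_0,\mu_1)$. Standard solvers [PCS16, SPKS16] work instead with $Q-\varepsilon\mathsf H$, where $\mathsf H$ is the Shannon entropy. We write $\pi_\varepsilon$ for an arbitrary global minimizer of the regularized objective and $\mathcal S$ for the solution set of the original problem.

Karumanchi, Rioux, and Goldfeld [KRG25] proved that the entropic error of a concave QP is exponentially small in $1/\varepsilon$. Their application to GW problems assumes $p=2$, and their slowly converging examples are one- and two-variable QPs, not alignment problems. Two questions therefore remain. Does the exponential rate in GW alignment require the squared loss? Does it require concavity?

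### 1.1. Contributions

Both answers depend on the dimension. Let $\mathcal E_d$ be the set of pairs $(p,q)$ in the following table.

| | $p<1$ | $1\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|---|
| $d=1$ | none | $q\le1$ | all $q$ | $q\le1/p$ |
| $d=2$ | none | $q\le1-1/p$ | $q\le2$ | none |
| $d\ge3$ | none | none | $q\le2$ | none |

**Theorem 1** (Range of the exponential rate; informal). *If $(p,q)\in\mathcal E_d$, then for all finitely supported marginals on $\mathbb R^d$, $\operatorname{dist}(\pi_\varepsilon,\mathcal S)$ is exponentially small in $1/\varepsilon$, with constants depending on the marginals. Otherwise, there are finitely supported marginals on $\mathbb R^d$ for which this distance has exact order $\varepsilon\log(1/\varepsilon)$.*

Theorems 4 and 5 give the precise statements. For the usual choice $q=1$, the rate is always exponential exactly when $1\le p\le2$ on the line, and exactly when $p=2$ in higher dimensions.

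The proof has three parts. First, we determine when $Q$ is concave for all marginals (Theorem 3). For $p<2$, this reduces to the positive definiteness of a ratio of Gamma functions. Concavity accounts for the whole table except $d=1$, $p=2$, $q>2$.

Second, we show that in this exceptional case the directions of positive curvature never appear in the optimal face of the problem linearized at a solution. This gives a class of indefinite QPs, recognizable a priori, with an exponential rate. Conditions of this kind were asked for in [KRG25, Section 8].

The third part is the lower bound. The exceptional case shows that a direction of positive curvature does not by itself produce a slow instance. We must place such a direction at the global minimizer, choosing only the marginals and staying in $\mathbb R^d$. We do so with auxiliary atoms whose matching is forced and whose interaction with the other points acts as a prescribed linear cost.

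### 1.2. Literature review

Exponential convergence for entropic linear programs is due to Cominetti and San Martín [CSM94], with explicit constants by Weed [Wee18]. For the Euclidean $(2,2)$-GW problem with general marginals, [ZGMS24] bounds the gap between optimal values by $O(\varepsilon\log(1/\varepsilon))$. The variational form of [KRG25] was extended to all discrete GW problems in [RMPG26], with applications to statistics and algorithms.

For the squared loss, concavity under conditionally negative definite kernels is well established [ML18, SVP21, HFV26]. Its consequences for the structure of optimal couplings are studied in [MN22, Vay26]. Together with Schoenberg's theorem [Sch38] and [KRG25], this gives the entries $p=2$, $q\le2$ of the table. To our knowledge, the other entries and the matching lower bounds in each dimension are new. Assignment problems on the line with $p=2$ were studied in [BHS22], where monotone matchings are shown to be suboptimal in general.

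Several of our tools are classical. The Fourier approach to Schoenberg-type problems is developed in [Kol05]. Lemma 2 is the spectral representation of the Lamperti transform of fractional Brownian motion (see [NP00]), and Gamma ratios as transforms of probability laws are surveyed in [Jan10]. Linearizing GW at a minimizer is a basic step in [DLV22]. Our slow instances violate strict complementarity, a familiar cause of slow trajectories in interior-point methods [GOR13].

## 2. Notation and Preliminaries

### 2.1. Notation

We write $|x|$ for the Euclidean norm and $e$ for the first basis vector of $\mathbb R^d$. Measures are finitely supported unless stated otherwise, and $\|\pi\|$ is the Euclidean norm of the weight vector. The letters $C,\kappa$ denote positive constants, and $f\asymp g$ means $\kappa g\le f\le Cg$ for small $\varepsilon$.

Let $Q(\pi,\pi')$ be the symmetric bilinear form associated with $Q$, and put
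$$c_\pi(x,y)=\int K(x-x',y-y')\,d\pi(x',y').$$
For $\gamma\ge0$, let $\mathcal K(\gamma)$ be the set of nonnegative measures with the same marginals as $\gamma$. A signed measure is *balanced* if both its marginals vanish. We write $c\equiv c'$ if $c-c'$ has the form $u(x)+v(y)$.

Translating either space, dilating both by a common factor, or scaling all masses multiplies $Q$ by a positive constant. In particular, we may work with unnormalized measures.

### 2.2. Entropic Penalty in Concave Quadratic Programming

**Theorem 2** ([KRG25, Theorem 1]). *Let $f$ be a concave quadratic function on $\mathbb R^n$ that is nonconstant on the nonempty bounded set $\{x\ge0:Ax=b\}$. There are $C,\kappa>0$ such that, for small $\varepsilon$, every minimizer of $f-\varepsilon\mathsf H$ on this set lies within $C\exp(-\kappa/\varepsilon)$ of a minimizer of $f$.*

We also use an elementary bound. If $\pi^\star\in\mathcal S$ and $\delta=\|\pi_\varepsilon-\pi^\star\|\le1/3$, optimality and the modulus of continuity of $t\log t$ give
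$$0\le Q(\pi_\varepsilon)-Q(\pi^\star)\le\varepsilon\big(\mathsf H(\pi_\varepsilon)-\mathsf H(\pi^\star)\big)\le C\varepsilon\delta\log(1/\delta).\tag{1}$$
The first two inequalities hold for any $\delta$, so $\operatorname{dist}(\pi_\varepsilon,\mathcal S)\to0$.

### 2.3. Linearization and Cycles

If $\pi$ minimizes $Q$ over $\mathcal K(\pi)$, it also solves the linear transport problem with cost $c_\pi$ over $\mathcal K(\pi)$. In particular, rematching finitely many points of its support cannot lower their total $c_\pi$-cost.

A *loop* is a sequence $(x_i,y_i)_{i\in\mathbb Z/m}$ with $m\ge2$. It defines the balanced measure
$$\sigma=P^+-P^-,\qquad P^+=\sum_i\delta_{(x_i,y_i)},\qquad P^-=\sum_i\delta_{(x_{i+1},y_i)}.$$
The loop is a *cycle* if the $x_i$ are distinct and the $y_i$ are distinct. It is *convex* if $Q(\sigma)>0$. Convexity persists under small displacements of the points.

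**Lemma 1.** *If $Q(\sigma)>0$ for some balanced $\sigma$, then there is a convex cycle.*

All lemmas are proved in Appendix A.

## 3. Concavity and Exponential Rates

The objective is concave on every $\Pi(\mu_0,\mu_1)$ exactly when $Q\le0$ on balanced measures.

**Theorem 3** (Concavity). *We have $Q(\sigma)\le0$ for all balanced $\sigma$ on $\mathbb R^d\times\mathbb R^d$ if and only if one of the following holds:*

1. *$p=2$ and $q\le2$;*
2. *$1\le p<2$ and $p(1-q)\ge d-1$;*
3. *$p>2$, $d=1$, and $pq\le1$.*

The proof is in Section 5.1.1. The simplest case with $p\ne2$ is $p=q=d=1$, where concavity can be read off from the identity $\big||x|-|y|\big|=|x+y|+|x-y|-|x|-|y|$.

**Example 1.** Let $p=2$. On $\{-1,0,1\}$, let $P^+$ be the transposition of $0$ and $1$, and $P^-$ that of $-1$ and $0$. These two matchings form a cycle. Direct summation gives $Q(P^\pm)=4(2^q-1)^2$ and $Q(P^+,P^-)=4+2\cdot4^q$. Hence
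$$Q(P^+-P^-)=4\cdot2^q(2^q-4),$$
and the cycle is convex for $q>2$.

Despite this example, the exponential rate holds on the line for $p=2$ and every $q$.

**Theorem 4** (Exponential rate). *Let $(p,q)\in\mathcal E_d$, and let $\mu_0,\mu_1$ be finitely supported probability measures on $\mathbb R^d$. Then $\mathcal S$ contains a vertex of $\Pi(\mu_0,\mu_1)$. Moreover, there are $C,\kappa>0$, depending on $p,q,\mu_0,\mu_1$, such that for small $\varepsilon$,*
$$\operatorname{dist}(\pi_\varepsilon,\mathcal S)\le C\exp(-\kappa/\varepsilon),\qquad Q(\pi_\varepsilon)-\min Q\le C\exp(-\kappa/\varepsilon).$$

See Section 5.1.2 for the proof.

## 4. Slow Rates for All Other Exponents

**Theorem 5** (Slow rate). *Let $(p,q)\notin\mathcal E_d$. There are finitely supported probability measures on $\mathbb R^d$ with a unique optimal coupling $\pi^\star$ such that*
$$\|\pi_\varepsilon-\pi^\star\|\asymp\varepsilon\log(1/\varepsilon),\qquad Q(\pi_\varepsilon)-Q(\pi^\star)\asymp\varepsilon^2\log^2(1/\varepsilon).$$
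*There is also a finitely supported pair on $\mathbb R^d$ whose unique optimal coupling is not a vertex.*

The constructions use a tuning parameter $\theta\in[-1,1]$. Let $X,Y\subset\mathbb R^d$ be finite sets and $c$ a cost on $X\times Y$, all depending continuously on $\theta$. We call $c$ *attainable* if there are numbers $\eta_n>0$ and measures $\nu_n\ge0$, continuous in $\theta$ and not charging $X\times Y$, with two properties:

- **(A1)** On $X\times Y$, we have $c_{\nu_n}\equiv c+o(1)$ as $n\to\infty$, uniformly in $\theta$.
- **(A2)** For every $\theta$ and every $\gamma\ge0$ on $X\times Y$ of mass at most $\eta_n$, all minimizers of $Q$ over $\mathcal K(\nu_n+\gamma)$ lie in $\nu_n+\mathcal K(\gamma)$.

We call the atoms of $\nu_n$ *anchors*. The next result reduces Theorem 5 to exposing a convex cycle with an attainable cost.

**Proposition 1** (Planting a cycle). *Consider a convex cycle with point sets $X,Y$ and an attainable cost $c$ on $X\times Y$, both continuous in $\theta$. Suppose that:*

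1. *for each $\theta$, every $c$-cheapest perfect matching of $X$ and $Y$ is $P^+$ or $P^-$;*
2. *$\int c\,d\sigma$ takes nonzero values of opposite signs at $\theta=-1$ and $\theta=1$.*

*Then both conclusions of Theorem 5 hold.*

**Proposition 2** (Attainable costs). *The following costs are attainable.*

- **(a)** *For $p<2$: every cost that is affine in $\theta$, provided $X,Y$ are fixed and the numbers $\langle e,x-y\rangle$, $(x,y)\in X\times Y$, are distinct.*
- **(b)** *For $p=d=2$: $(x-y)^\intercal\operatorname{diag}(1,w)(x-y)$, for all sufficiently small $w>0$.*
- **(c)** *For $p>2$ and $d=1$: $|x-y|^p-\beta(x-y)^2$, for all $\beta>0$.*
- **(d)** *For $p>2$ and $q<1$: $\langle\psi(x),y\rangle+\langle x,\chi(y)\rangle$, for arbitrary $\psi:X\to\mathbb R^d$ and $\chi:Y\to\mathbb R^d$, provided $X,Y,\chi$ are fixed and $\psi$ is affine in $\theta$.*

Part (a) exploits the singularity of $K$ on the cone $|x|=|y|$. When $p>2$ that singularity is weaker, and part (d) uses the singularities at $x=0$ and $y=0$ instead. Both propositions and Theorem 5 are proved in Section 5.2.

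## 5. Proofs of Main Results

### 5.1. Proofs for Section 3

#### 5.1.1. Proof of Theorem 3

Put $D(x,y)=|x|^{pq}+|y|^{pq}-K(x,y)$. For balanced $\sigma$,
$$-Q(\sigma)=\iint D(x-x',y-y')\,d\sigma\,d\sigma.$$
If $D$ is replaced by $(1-\cos\langle\xi,x\rangle)(1-\cos\langle\zeta,y\rangle)$, this integral equals $\frac12|\hat\sigma(\xi,\zeta)|^2+\frac12|\hat\sigma(\xi,-\zeta)|^2$. Concavity therefore holds whenever $D$ is a pointwise limit of nonnegative mixtures of such products.

For $0<\operatorname{Re}s<2$, we use the classical formula
$$|x|^s=C_d(s)\int_{\mathbb R^d}\frac{1-\cos\langle\xi,x\rangle}{|\xi|^{d+s}}\,d\xi,\qquad C_d(s)=\frac{s\,2^{s-1}\Gamma(\frac{d+s}2)}{\pi^{d/2}\Gamma(1-\frac s2)}.\tag{2}$$

**The case $p=2$.** Here $D=2|x|^q|y|^q$. Formula (2) gives concavity for $q<2$, and $q=2$ follows by continuity. Example 1 excludes $q>2$.

**Sufficiency for $p<2$.** Put $h=p/2$.

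**Lemma 2.** *For $0<p<2$ and $a,b\ge0$,*
$$a^p+b^p-|a-b|^p=\int_{\mathbb R}M(\omega)\,a^{h+i\omega}b^{h-i\omega}\,d\omega,\qquad M(\omega)=\frac{\Gamma(p+1)\sin\pi h}{\pi}\left|\frac{\Gamma(-h+i\omega)}{\Gamma(\frac12+i\omega)}\right|^2,$$
*and $M$ is integrable.*

With $s=q(h+i\omega)$, it follows that $D(x,y)=\int M(\omega)|x|^s|y|^{\bar s}\,d\omega$. Define
$$\Phi(\omega)=M(\omega)|C_d(s)|^2=C\left|\frac{\Gamma(1-h+i\omega)\,\Gamma\big(\frac{d+qh+iq\omega}2\big)}{\Gamma(\frac12+i\omega)\,\Gamma\big(\frac{2-qh+iq\omega}2\big)}\right|^2.\tag{3}$$

Assume condition 2 of the theorem, so that $d\le2$, $q\le1$, and $g:=h-\frac12\ge0$. For $a>0$, the product formula for $\Gamma$ gives
$$\log\left|\frac{\Gamma(a+i\omega)}{\Gamma(a)}\right|^2=2\int_0^\infty(\cos\omega t-1)\frac{\exp(-at)}{1-\exp(-t)}\,\frac{dt}t.$$
Consequently $\log(\Phi(\omega)/\Phi(0))=2\int_0^\infty(\cos\omega t-1)\Lambda(t)\,dt/t$, where
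$$\Lambda(t)=\frac{\exp(gt)-1}{2\sinh(t/2)}-\frac{\exp\big((h-\frac1q)t\big)-\exp\big(-(h+\frac{d-1}q)t\big)}{2\sinh(t/q)}.$$
We claim that $\Lambda\ge0$.

- If $d=1$, the second numerator is at most $2\exp(-t/2)\sinh(gt)\le2(\exp(gt)-1)$. The second denominator is at least $4\sinh(t/2)$.
- If $d=2$, the first fraction is at least $g\exp(-t/2)$. The second equals $\exp(-t/q)\sinh(ht)/\sinh(t/q)$, which is at most $qh\exp(-t/q)$ by convexity of $\sinh$. The hypothesis says exactly that $qh\le g$.

By the Lévy–Khintchine formula, $\Phi$ is positive definite. Thus, for $\lambda>0$,
$$W_\lambda(t)=\int\Phi(\omega)\exp(-\lambda\omega^2+i\omega t)\,d\omega\ge0.$$
By (2) and Fubini's theorem,
$$\int M(\omega)\exp(-\lambda\omega^2)|x|^s|y|^{\bar s}d\omega=\iint(1-\cos\langle\xi,x\rangle)(1-\cos\langle\zeta,y\rangle)\frac{W_\lambda\big(q\log\frac{|\zeta|}{|\xi|}\big)}{(|\xi||\zeta|)^{d+qh}}\,d\xi\,d\zeta.$$
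The left side tends to $D(x,y)$ as $\lambda\downarrow0$, which proves concavity.

**Necessity for $p<2$.** Suppose $Q\le0$ on balanced measures. Let $\alpha,\beta$ be Schwartz functions whose Fourier transforms are real, radial, and compactly supported away from $0$. Their integrals vanish, so
$$\alpha\otimes\beta=\iint(\delta_x-\delta_0)\otimes(\delta_y-\delta_0)\,\alpha(x)\beta(y)\,dx\,dy.$$
Since $K$ is continuous with polynomial growth, Riemann sums give $Q(\alpha\otimes\beta)\le0$. By (2) and analytic continuation, for all $\operatorname{Re}s>0$,
$$\iint|x-x'|^s\alpha(x)\alpha(x')\,dx\,dx'=-C_d(s)\int|\hat\alpha(\xi)|^2|\xi|^{-d-s}d\xi.$$

Take $s=q(h+i\omega)$ and substitute $t=q\log|\xi|$. The last integral becomes $\hat A(\omega)$, where $A$ can be the square of any real function in $C_c^\infty(\mathbb R)$. Defining $B$ from $\beta$ in the same way, Lemma 2 yields
$$\int\Phi\,\hat A\,\overline{\hat B}\,d\omega=-Q(\alpha\otimes\beta)\ge0.$$
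Let $A$ and $B$ run through translates of an approximate identity. It follows that $\Phi$ is the Fourier transform of a nonnegative tempered measure. This measure is finite because $\Phi$ is continuous at $0$. Hence $\Phi$ is a positive multiple of a characteristic function, and in particular is bounded.

Stirling's formula in (3) gives $\Phi(\omega)\sim C|\omega|^{d-1-p(1-q)}$. Therefore $p(1-q)\ge d-1$.

It remains to exclude $p<1$, for which this inequality forces $d=1$ and $q\le1$. In that case (3) extends holomorphically to $|\operatorname{Im}\omega|<1-h$. This strip contains $i/2$, where the factor $1/\Gamma(\frac12+i\omega)$ vanishes. However, a characteristic function that is holomorphic in a horizontal strip about the real axis is given there by its Fourier integral [Luk70, Theorem 7.1.1]. It is therefore positive on the imaginary axis, a contradiction.

**The case $p>2$.** For $a,b\ge0$,
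$$a^p+b^p-|a-b|^p=p(p-1)\int_0^a\!\!\int_0^b|u-v|^{p-2}dv\,du=(p-1)\int_0^\infty|1-\lambda|^{p-2}\min(a,b/\lambda)^p\,d\lambda.\tag{4}$$
For $a=|x|^q$ and $b=|y|^q$, the quantity $2\min(a,b/\lambda)^p$ is the function $D$ for the exponents $(1,pq)$, evaluated at $(x,\lambda^{-1/q}y)$. Concavity for $d=1$ and $pq\le1$ thus follows from the case already proved.

The following lemma excludes the remaining cases, since the plane embeds in $\mathbb R^d$ for $d\ge2$. Write $T_z$ for translation by $(z,z)$.

**Lemma 3.** *Let $p>2$, $d\in\{1,2\}$, and $pq+d>2$. There are integers $\ell\ge2$ and $n\ge1$ such that $Q(\sigma)>0$ for*
$$\sigma=\sum_{z\in\{1,\dots,n\}^d}T_z\rho,\qquad\rho=(\delta_e-\delta_0)\otimes(\delta_{\ell e}-\delta_0).$$

This completes the proof of Theorem 3. ∎

#### 5.1.2. Proof of Theorem 4

The cost bound follows from the distance bound because $Q$ is Lipschitz on the polytope.

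In the cases of Theorem 3, $Q$ is concave on the affine hull of $\Pi(\mu_0,\mu_1)$, so it is minimized at a vertex. Composing $Q$ with the orthogonal projection onto this hull gives a concave quadratic on the whole space. Theorem 2 then applies, unless $Q$ is constant on the polytope, in which case the claim is trivial.

Now let $d=1$, $p=2$, $q>2$, and $\pi\in\mathcal S$. We show that $\pi$ is the *only* solution of the transport problem with cost $c_\pi$. By duality, there is a cost $\tilde c\equiv c_\pi$ on $\operatorname{spt}\mu_0\times\operatorname{spt}\mu_1$ that is nonnegative and vanishes on the support of every solution.

Suppose $\pi'\ne\pi$ is another solution. Following positive and negative entries of $\pi'-\pi$ alternately, we find a cycle $\sigma$ supported in $\{\tilde c=0\}$ with $\pi+t\sigma\ge0$ for small $t>0$. Since $Q(\pi,\sigma)=\int\tilde c\,d\sigma=0$, optimality of $\pi$ gives $Q(\sigma)\ge0$.

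Consider the closed planar polygon with vertices $(x_1,y_1),(x_2,y_1),(x_2,y_2),\dots$. Its sides lie on distinct lines, so it can meet itself only where a horizontal and a vertical side cross in their interiors. Suppose this happens at $(x,y)$, and let $(x_\pm,y)$ and $(x,y_\pm)$ be the endpoints of the two sides. Write $x=\lambda x_-+(1-\lambda)x_+$, put $\alpha=\lambda\delta_{x_-}+(1-\lambda)\delta_{x_+}-\delta_x$, and define $\beta$ likewise from $y$.

The negative atoms of $\alpha\otimes\beta$ are the four endpoints, where $\tilde c=0$. Hence
$$0\le\int\tilde c\,d(\alpha\otimes\beta)=-2\int\Big(\int|u-a|^q\,d\alpha(u)\Big)\Big(\int|v-b|^q\,d\beta(v)\Big)\,d\pi(a,b).$$
Both inner integrals are positive by strict convexity, which is a contradiction.

The polygon is therefore simple. If $\Omega$ is the region it encloses, then $\sigma=\pm\partial_x\partial_y\mathbf 1_\Omega$, and integration by parts gives
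$$Q(\sigma)=-2q^2(q-1)^2\int_\Omega\int_\Omega|x-x'|^{q-2}|y-y'|^{q-2}<0.$$
This contradicts $Q(\sigma)\ge0$ and proves uniqueness.

Thus each $\pi\in\mathcal S$ is a vertex and satisfies $Q(\pi,\pi'-\pi)\ge\kappa\|\pi'-\pi\|$ for all couplings $\pi'$. In particular $\mathcal S$ is finite. With $\delta=\operatorname{dist}(\pi_\varepsilon,\mathcal S)$ and $\varepsilon$ small, (1) gives $\kappa\delta\le C\varepsilon\delta\log(1/\delta)$. Hence $\delta\le\exp(-\kappa/(C\varepsilon))$. ∎

### 5.2. Proofs for Section 4

#### 5.2.1. Proof of Proposition 1

By compactness in $\theta$, both hypotheses survive uniformly small changes of $c$. Fix $n$ so that they hold for $c_\nu$, where $\nu=\nu_n$.

For small $\eta>0$, (A2) shows that every minimizer over $\mathcal K(\nu+\eta P^-)$ is $\nu+\eta\gamma$ with $\gamma$ bistochastic. By linearization, $\gamma$ solves the assignment problem with cost $c_\nu+\eta c_\gamma=c_\nu+O(\eta)$. Hence, for small $\eta$ and all $\theta$, we have $\gamma=P^-+t\sigma$ with $t\in[0,1]$.

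Along this line the objective is a strictly convex parabola, minimized at
$$t(\theta)=-\frac{Q(\nu,\sigma)+\eta Q(P^-,\sigma)}{\eta Q(\sigma)}.$$
For small $\eta$, the values $t(\pm1)$ lie on opposite sides of $[0,1]$. Choosing $\theta$ with $t(\theta)=\frac12$ gives a unique minimizer that is not a vertex.

Now choose $\theta$ with $t(\theta)=0$ and normalize the mass. The unique minimizer $\pi^\star$ vanishes on $\operatorname{spt}P^+$, is positive on $\operatorname{spt}P^-$, and satisfies $Q(\pi^\star,\sigma)=0$. Put $\delta=\|\pi_\varepsilon-\pi^\star\|$, which tends to $0$.

The coupling $\pi_\varepsilon$ has full support, since $t\log t$ has infinite slope at $0$. Stationarity in the direction $\sigma$ therefore gives
$$C\delta\ge2Q(\pi_\varepsilon-\pi^\star,\sigma)=-\varepsilon\int\log\pi_\varepsilon\,d\sigma\ge\varepsilon\big(m\log(1/\delta)-C\big).\tag{5}$$

For the reverse bound, we recall the standard argument for quadratic growth. Let $F$ be the cone of feasible directions $u$ at $\pi^\star$ with $Q(\pi^\star,u)=0$. Uniqueness and compactness give $Q(u)\ge\kappa\|u\|^2$ on $F$. Write $\pi_\varepsilon-\pi^\star=u+v$, where $u$ is the projection onto $F$. Hoffman's error bound for linear systems [Hof52] gives $\|v\|\le CQ(\pi^\star,u+v)$. Thus, for small $\delta$,
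$$Q(\pi_\varepsilon)-Q(\pi^\star)\ge\kappa\|v\|+\kappa\|u\|^2-C\delta\|v\|\ge\kappa'\delta^2.\tag{6}$$
Together, (1), (5), and (6) show that $\delta\asymp\varepsilon\log(1/\delta)$ and that the cost gap has order $\delta^2$. The first relation implies $\delta\asymp\varepsilon\log(1/\varepsilon)$. ∎

#### 5.2.2. Proof of Proposition 2

Each construction uses one heavy anchor. If $\gamma\ge0$ has mass $\mathfrak m$, then every $\pi\in\mathcal K(\delta_{(0,0)}+\gamma)$ puts mass at least $1-\mathfrak m$ on $(0,0)$. Hence
$$c_\pi=K+c_{\pi-\delta_{(0,0)}},\quad\text{where }\pi-\delta_{(0,0)}\text{ has total variation at most }3\mathfrak m.\tag{7}$$

**Lemma 4.** *Let $(a_k,b_k)$, $0\le k\le n$, be points with $(a_0,b_0)=(0,0)$. Suppose that the identity is the only permutation $\tau$ minimizing $\sum_kK(a_k,b_{\tau(k)})$. Then there is $r>0$ with the following property. If $\gamma_1,\dots,\gamma_n\ge0$ have total mass at most $r$, and each $\gamma_k$ is supported within distance $r$ of $(a_k,b_k)$, then all minimizers of $Q$ over $\mathcal K(\delta_{(0,0)}+\sum_k\gamma_k)$ lie in $\delta_{(0,0)}+\sum_k\mathcal K(\gamma_k)$.*

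In parts (a)–(c), we put a unit anchor at $(0,0)$ and replace $X\times Y$ by a small copy $(a+sX)\times(b+sY)$, with $s\downarrow0$. We then add light anchors. Lemma 4, with the copy as one of its blocks, gives (A2). It suffices to show that the cost induced on the copy is $\equiv\lambda_s(c+o(1))$ for some $\lambda_s>0$. Translating and dilating back, and rescaling the masses, then gives (A1).

**Part (b).** Let $e'$ be the second basis vector. Place the copy at $(e,e)$ and an anchor of mass $w$ at $(e+e',e+e')$. In Lemma 4 the identity costs zero and every other permutation costs more. The induced cost is
$$q^2s^2\big(\langle e,x-y\rangle^2+w\langle e',x-y\rangle^2+o(1)\big).$$

**Part (c).** Place the copy at $(1,1)$ and an anchor of mass $ws^{p-2}$ at $(2,-2)$. Again only the identity costs zero. The unit anchor contributes $q^ps^p(|x-y|^p+o(1))$. The light anchor contributes $\equiv ws^p(\partial_x\partial_yK(-1,3)\,xy+o(1))$, and this derivative is positive. Choose $w$ so that $w\,\partial_x\partial_yK(-1,3)=2\beta q^p$.

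**Part (a).** We first show that every cost on $X\times Y$ is equivalent to a nonnegative combination of the functions $|\langle e,x\pm y\rangle-t|^p$, $t\in\mathbb R$. Otherwise, separation gives a balanced $\sigma\ne0$ on $X\times Y$ with
$$\phi_\pm(t):=\int|\langle e,x\pm y\rangle-t|^p\,d\sigma\ge0\quad\text{for all }t.$$
Let $\lambda$ be the sum of the images of $\sigma$ under $\langle e,x+y\rangle$ and $\langle e,x-y\rangle$. Since $\sigma$ is balanced, the moments of $\lambda$ of orders $0$ and $2$ vanish. Therefore
$$\int_{-R}^R(\phi_++\phi_-)\,dt=\frac1{p+1}\int\big((R-z)^{p+1}+(R+z)^{p+1}\big)\,d\lambda(z)=O(R^{p-3})\to0.$$
Thus $\phi_-=0$. But $|\cdot|^p$ is not $C^2$ at $0$ and the numbers $\langle e,x-y\rangle$ are distinct, so $\sigma=0$. This is a contradiction.

Interpolating between representations at $\theta=\pm1$, we obtain
$$c\equiv\sum_{k=1}^nw_k\,|\langle e,x-\iota_ky\rangle-t_k|^p,$$
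with $\iota_k\in\{\pm1\}$ and $w_k\ge0$ affine in $\theta$. Place the copy at $(e,2e)$. Add anchors at
$$\big((1+Lk+st_k)e,\ (2+\iota_kLk)e\big),\quad\text{of mass }\kappa w_k\big(q(Lk)^{q-1}\big)^{-p}.$$

For large $L$, the positions at $s=0$ satisfy the hypothesis of Lemma 4. Indeed, the identity costs $o(L^{pq})$, while a permutation moving a light anchor costs at least a constant times $L^{pq}$. The only other permutation exchanges $(0,0)$ and $(e,2e)$, and it costs more because $1+2^{pq}>(2^q-1)^p$.

Fix such an $L$ and then a small $\kappa$. The light anchors induce the cost $\equiv\kappa s^p(c+o(1))$. Since $K$ is smooth near $(e,2e)$, the unit anchor contributes $\equiv O(s^2)=o(s^p)$.

**Part (d).** We begin with two observations.

First, for any $t>\max_X\langle e,x\rangle$, the functions $x\mapsto|x-a|^q$ with $\langle e,a\rangle>t$ span $\mathbb R^X$. Otherwise some nontrivial sum $\sum_x\lambda_x|x-a|^q$ vanishes on that half-space. By analyticity, it vanishes wherever $\langle e,a\rangle>\max_{\lambda_x\ne0}\langle e,x\rangle$. But its gradient blows up as $a$ approaches a point attaining this maximum, because $q<1$.

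Apply this at $\theta=\pm1$, perturb the chosen points so that their first coordinates differ, and interpolate. We get
$$\psi(x)=\sum_{k=1}^nw_k|x-a_k|^q\,v_k,\qquad\max_X\langle e,x\rangle<\langle e,a_1\rangle<\dots<\langle e,a_n\rangle,\tag{8}$$
with unit vectors $v_k$ and weights $w_k\ge0$ affine in $\theta$.

Second, for a unit vector $v$, expanding in $(|x-a|^q/R^q,\,y/R)$ as $R\to\infty$ gives
$$K(x-a,y-Rv)\equiv J(R)\big(|x-a|^q\langle v,y\rangle+o(1)\big),\qquad J(R)=p(p-1)q\,R^{(p-1)q-1}.\tag{9}$$

*Step 1: $\langle\psi(x),y\rangle$ is attainable, with any prescribed constant as the mass bound in (A2).* Since $p>2$ and $q<1$, we can choose $r$ with
$$\max(1-q,\,2-pq)<r<p(1-q).$$
Set
$$\nu_R=R^r\,\delta_{(-Re,-Re)}+\sum_k\frac{w_k}{J(3kR)}\,\delta_{(a_k,\,3kRv_k)}.$$
On $X\times Y$, the first atom contributes $O(R^{r-p(1-q)})=o(1)$. So (A1) follows from (8) and (9).

To prove (A2), translate both spaces by $Re$, divide lengths by $R$, and divide masses by $R^r$. The heavy anchor becomes $\delta_{(0,0)}$, and all points lie in a bounded set. The remaining mass, including that of $\gamma$, is
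$$\mathfrak m=O\big(R^{-r}+R^{1-(p-1)q-r}\big)=o(R^{q-1}).$$

On both sides, order the points in blocks: the origin, the copy of $X$ or $Y$, and the light anchors $1,\dots,n$. Corresponding blocks have equal mass. Suppose a minimizer $\pi$ is not block-diagonal. Considering the first block not matched to itself, we find an *inversion*: points $(x,y),(x',y')\in\operatorname{spt}\pi$ with $x$ in an earlier block than $x'$, and $y$ in a later block than $y'$.

By (8) and the spacing of the anchors, for large $R$,
$$|x'|^q-|x|^q\ge\kappa|x-x'|,\qquad|x-x'|\ge\kappa/R,\qquad|y|-|y'|\ge\tfrac12.$$
By (4), exchanging $y$ and $y'$ lowers the $K$-cost by
$$p(p-1)\int_{|x|^q}^{|x'|^q}\!\int_{|y'|^q}^{|y|^q}|u-v|^{p-2}\,dv\,du\ge\kappa'|x-x'|.$$
On bounded sets, $K$ is $q$-Hölder in $x$. The second term in (7) therefore changes this gain by at most $C\mathfrak m|x-x'|^q=o(|x-x'|)$. So the exchange lowers the $c_\pi$-cost, which is impossible.

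*Step 2: adding $\langle x,\chi(y)\rangle$.* As in (8), write $\chi(y)=\sum_kw_k'|y-b_k|^qv_k'$, where the numbers $\langle e,b_k\rangle$ increase and exceed $\max_Y\langle e,y\rangle$. Put
$$\gamma_L=\sum_k\frac{w_k'}{J(kL)}\,\delta_{(kLv_k',\,b_k)}.$$
By (9) with the two spaces exchanged, $c_{\gamma_L}\equiv\langle x,\chi(y)\rangle+o(1)$ on $X\times Y$ as $L\to\infty$.

Fix a large $L$. Add the points $kLv_k'$ to $X$ and the points $b_k$ to $Y$, and extend $\psi$ by $\psi(kLv_k')=-Nke$. Apply Step 1 to the enlarged sets. For large $R$ and any $\gamma$ of mass at most $1$ on the original grid, every minimizer over $\mathcal K(\nu_R+\gamma_L+\gamma)$ has the form $\pi=\nu_R+\gamma'$ with $\gamma'\in\mathcal K(\gamma_L+\gamma)$.

Regard the original sets as block $0$ and the added points as blocks $k\ge1$. Suppose $\gamma'$ has an inversion with $x,x'$ in blocks $k<k'$. Exchanging it lowers the $c_\pi$-cost by
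$$N(k'-k)\langle e,y-y'\rangle+O(1),$$
where the error bound is independent of $N$ once $R$ is large. This is positive for large $N$. Hence $\gamma'\in\gamma_L+\mathcal K(\gamma)$, and $\nu_R+\gamma_L$ satisfies (A2). Choosing $L$, then $N$, then $R$ large gives (A1). ∎

#### 5.2.3. Proof of Theorem 5

An example in $\mathbb R^d$ is also an example in every higher dimension. It therefore suffices to verify the hypotheses of Proposition 1 in four cases.

**Case 1: $p<2$.** Theorem 3 and Lemma 1 give a convex cycle. Perturb it so that the numbers $\langle e,x_i-y_j\rangle$ are distinct. Let $c$ equal $\theta$ at $(x_1,y_1)$, zero on the rest of $\operatorname{spt}\sigma$, and $3$ elsewhere. Both hypotheses hold, and $c$ is attainable by Proposition 2(a).

**Case 2: $p=2$, $q>2$, $d=2$.** Take
$$X=\{(0,-1),(r,0),(0,1)\},\qquad Y=\{(0,-1),(-r,\theta r),(0,1)\},$$
and let $P^\pm$ be the two adjacent transpositions. By Example 1, this cycle is convex for small $r>0$.

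Use the cost of Proposition 2(b), with $2w<r^2$. Minimizing it amounts to maximizing $\sum x^\intercal\operatorname{diag}(1,w)y$ over matchings. This sum is $\pm2w-r^2$ for the identity and the reversal, $-w(1\pm\theta r)$ for the two $3$-cycles, and $w(1\pm\theta r)$ for $P^\pm$. Only the last two values are positive, and their difference changes sign with $\theta$.

**Case 3: $p>2$, $q\ge1$, $d=1$.** Let $X=Y=\{t_0,\dots,t_{2n}\}$, where $t_{2k}=3k$ and $t_{2k+1}=3k+2$. For $0\le j\le n$, let $P_j$ fix $t_{2j}$ and exchange the other points in adjacent pairs. Then $P^+=P_n$ and $P^-=P_0$ form a single cycle, with
$$\sigma=\sum_{k=0}^{n-1}T_{3k}\rho+\delta_{(3n,3n)}-\delta_{(0,0)},\qquad\rho=\delta_{(0,2)}+\delta_{(2,0)}-\delta_{(2,3)}-\delta_{(3,2)}.$$
As $|z|\to\infty$,
$$Q(\rho,T_z\rho)=2q^p|z|^{(q-1)p}\big(4^p-2\cdot3^p+2^p-2+o(1)\big).$$
The constant in parentheses is positive because $(t^p)''>2$ on $[2,4]$. The translates of $\rho$ therefore contribute at least $\kappa n^{2+(q-1)p}$ to $Q(\sigma)$ for large $n$. The terms involving the two remaining atoms are $O(n^{1+(q-1)p})$. Fix $n\ge2$ so large that the cycle is convex.

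Use the cost $V(x-y)$ from Proposition 2(c), where $V(w)=|w|^p-\beta w^2$ and $\beta=(2^p-1)/3$. Since $1<\beta<3^{p-2}$,
$$V(1)=V(2)<V(0)=0<V(w)\quad\text{for }|w|\ge3.$$
By parity, no permutation of $2n+1$ indices moves all of them by $\pm1$. The cheapest matchings are therefore exactly $P_0,\dots,P_n$.

To break the tie, move the first point of $X$ left by $r_0=r(1-\theta)$ and the last point of $X$ left by $r_1=r(1+\theta)$. For small $r>0$, the cycle stays convex and no matching outside $P_0,\dots,P_n$ becomes cheapest. Compared with any $P_j$ with $0<j<n$, the matchings $P_0$ and $P_n$ now save
$$V(2+r_0)-V(2)-V(r_0)\qquad\text{and}\qquad V(1-r_1)-V(1)-V(r_1),$$
respectively. Since $V'(1)<0<V'(2)$, each saving is positive when its $r_i$ is positive, and it vanishes when $r_i=0$. Both hypotheses follow.

**Case 4: $p>2$, $q<1$, and either $d=2$, or $d=1$ and $pq>1$.** For a closed oriented polygon $\mathcal P$ in $\mathbb R^d\times\mathbb R^d$ with sides parallel to the axes, let $\sigma_{\mathcal P}$ be the sum of $\delta_{\rm start}-\delta_{\rm end}$ over the sides along which $x$ varies. We first find a *simple* such polygon with integer vertices and $Q(\sigma_{\mathcal P})>0$.

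For $d=1$, take the boundary of $\bigcup_{k=1}^n[k,k+1]\times[k,k+\ell]$. It is simple because $\ell\ge2$, and $\pm\sigma_{\mathcal P}$ is the measure of Lemma 3.

For $d=2$, Lemmas 3 and 1 give a convex cycle. After a perturbation and a dilation, its $4m$ coordinates are distinct integers. Pass from $(x_i,y_i)$ to $(x_{i+1},y_{i+1})$ by changing the four coordinates in order. Then $\sigma_{\mathcal P}=\sigma$. On each side, the three frozen coordinates carry the three most recently assigned values. Two sides that meet must share at least two of these values, so they are consecutive. Hence $\mathcal P$ is simple.

Dilate $\mathcal P$ by $2$ and list its lattice points in order as $z_1,\dots,z_{2m}$, with a new value of $m$ and with $z_1\in2\mathbb Z^{2d}$. Because of the dilation, two of these points are at distance $1$ only if they are consecutive. Write
$$z_{2i-1}=(x_i,\psi_i),\qquad z_{2i}=(\chi_i,y_i).$$
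The term $\delta_{(x_i,y_i)}-\delta_{(x_{i+1},y_i)}$ equals $\delta_{z_{2i-1}}-\delta_{z_{2i+1}}$ if $x$ varies between these two points, and is zero otherwise. So the loop $(x_i,y_i)$ has measure $\sigma_{\mathcal P}$ and is convex.

The matrix
$$c_{ij}=|z_{2i-1}-z_{2j}|^2\equiv-2\langle\psi_i,y_j\rangle-2\langle x_i,\chi_j\rangle$$
equals $1$ for $i\in\{j,j+1\}$ and is at least $2$ otherwise. Its cheapest matchings are thus $P^\pm$, and they tie.

Choose $i$ with $y_i\ne y_{i-1}$, and replace $\psi_i$ by $\psi_i+r\theta(y_i-y_{i-1})$ for a small $r>0$. The cost of $P^+$ minus that of $P^-$ becomes $-2r\theta|y_i-y_{i-1}|^2$. Finally, make the $x_j$ distinct and the $y_j$ distinct by a much smaller perturbation. This preserves convexity and both hypotheses, and the resulting cost is attainable by Proposition 2(d). ∎

## 6. Concluding Remarks

For finitely supported measures on a common space $\mathbb R^d$, the exponential rate of [KRG25] holds for all marginals exactly when $(p,q)\in\mathcal E_d$. The same condition characterizes when an optimal vertex always exists. For $d\ge2$ it is equivalent to concavity for all marginals, while on the line it is strictly weaker. Two questions are not addressed here.

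**Unequal dimensions.** Our results settle pairs of spaces $\mathbb R^{d_0},\mathbb R^{d_1}$ with $d_0,d_1\ge3$. For other unequal pairs, they show only that the range lies between $\mathcal E_{\max(d_0,d_1)}$ and $\mathcal E_{\min(d_0,d_1)}$.

**Typical instances.** The slow examples have a tuned parameter and very uneven weights. It would be useful to know how often random point clouds with uniform weights lose the exponential rate when $(p,q)\notin\mathcal E_d$.

## Appendix A. Proofs of Lemmas

### A.1. Proof of Lemma 1

Fix $x_0$. Every balanced measure is a linear combination of measures $(\delta_{x_0}-\delta_x)\otimes(\delta_y-\delta_{y'})$. By rational approximation, scaling, and exchanging $y$ with $y'$, we may take the coefficients to be positive integers while keeping $Q>0$.

Each term is the measure of the loop $(x_0,y),(x,y')$. All these loops start with $x_0$, so concatenating them adds their measures. A small perturbation turns the resulting convex loop into a cycle. ∎

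### A.2. Proof of Lemma 2

Both sides vanish if $ab=0$. Otherwise the left side is $(ab)^hR(\log(a/b))$, where
$$R(t)=2\cosh(ht)-|2\sinh(t/2)|^{2h}.$$
This function is even, continuous, and exponentially decaying. For $\operatorname{Re}z>h$, the Beta integral gives
$$\int_0^\infty R(t)\exp(-zt)\,dt=\frac1{z-h}+\frac1{z+h}-\frac{\Gamma(p+1)\Gamma(z-h)}{\Gamma(z+h+1)}.$$
The identity extends analytically to the imaginary axis. Adding its values at $z=\pm i\omega$ cancels the rational terms, and the reflection formula gives
$$\hat R(\omega)=\frac2\pi\,\Gamma(p+1)\sin(\pi h)\cosh(\pi\omega)\,|\Gamma(-h+i\omega)|^2.$$
Since $|\Gamma(\frac12+i\omega)|^2=\pi/\cosh(\pi\omega)$, this equals $2\pi M(\omega)$. Stirling's formula shows that $M(\omega)=O(|\omega|^{-1-p})$, and Fourier inversion proves the claim. ∎

### A.3. Proof of Lemma 3

By translation invariance,
$$n^{-d}Q(\sigma)=\sum_{z\in\mathbb Z^d}\ \prod_{i=1}^d\Big(1-\frac{|z_i|}n\Big)_+Q(\rho,T_z\rho).\tag{10}$$
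The coordinate $\langle e,y-x\rangle$ equals $0$ and $\ell-1$ at the positive atoms of $\rho$, and $-1$ and $\ell$ at its negative atoms. Also, for fixed $a,b$ and $|z|\to\infty$,
$$K(z+a,z+b)=q^p|z|^{(q-1)p}\big(|\langle z/|z|,a-b\rangle|^p+o(1)\big).\tag{11}$$

Suppose first that $(1-q)p\le d$, and take $\ell=2$. By (11),
$$Q(\rho,T_z\rho)=2q^p|z|^{(q-1)p}\Big((3^p-2\cdot2^p-1)\,\frac{|z_1|^p}{|z|^p}+o(1)\Big).$$
Here $3^p-2\cdot2^p-1>0$, because $(t^p)''>2$ on $[1,3]$. After averaging over permutations of the coordinates of $z$, these terms are at least $\kappa|z|^{(q-1)p}$ for large $|z|$. Their sum diverges, so (10) tends to $+\infty$.

Now suppose that $(1-q)p>d$. By (11), $G(w)=\sum_{z\in\mathbb Z^d}K(z,z+we)$ is finite for every integer $w$. By dominated convergence, (10) tends to
$$2\big(G(\ell+1)-2G(\ell)+G(\ell-1)-2G(1)\big).$$
If this were nonpositive for every $\ell\ge2$, then $G(w)=O(w^2)$ as $w\to\infty$. But the terms with $|z|\le w/4$ give $G(w)\ge\kappa w^{pq+d}$, and $pq+d>2$. Hence the limit is positive for some $\ell\ge2$, and $Q(\sigma)>0$ for large $n$. ∎
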